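# A Complexity Dichotomy for Splash Constraints over Interchangeable Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Splash meta-constraint applies a relation of fixed arity to every subsequence of that length in a sequence of variables. The resulting global constraints are contractible, so they can be filtered soundly while variables are still being added. We determine when they can be filtered completely and efficiently, for values that consist of a tag from a finite set and an interchangeable name. For every fixed finite conjunction of Splash constraints defined by tag tests and equalities between names, enforcing domain consistency is either polynomial or NP-hard. Unless P = NP, every polynomial case is a finite disjunction of constraints that cut the sequence into a bounded number of zones and restrict the occurrences of each name by a polymatroid. Matroid intersection then propagates them all. The classification is effective. It also yields a dichotomy for open D-consistency of every order-free constraint with the same symmetry. If P ≠ NP, the dichotomy fails when infinitely many subsequence patterns may be forbidden.

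## 1 Introduction

An open global constraint accepts new variables during execution (Barták 2003). Two things are needed to implement one well. Filtering performed now must remain valid when the constraint grows, and it must be affordable. Maher (2017) characterized the constraints with the first property, which he called *contractible*. He built such constraints from two meta-constraints. Slide applies a relation to consecutive variables. Splash, which he introduced for this purpose, applies it to all subsequences of the appropriate length.

The cost of filtering is understood for Slide: when the relation is fixed, dynamic programming enforces domain consistency in polynomial time (Bessiere et al. 2008). Splash is much less uniform. It expresses AllDifferent, which is propagated by matching (Régin 1994), and it also expresses NP-hard constraints. The boundary is not apparent from the definitions. We will see that forbidding the two patterns $aabb$ and $aaaa$ gives a tractable constraint, whereas forbidding $aabb$ alone gives an NP-hard one.

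In this paper we locate the boundary for constraints with interchangeable values. A value has a name and one of finitely many tags, and constraints may test tags and compare names for equality. We prove that every fixed finite conjunction of such Splash constraints, of any arities, is either NP-hard to propagate or is a finite disjunction of *zoned* constraints. A zoned constraint cuts the sequence into a bounded number of intervals, singles out a bounded number of names, and restricts the occurrence counts of each name by a polymatroid. It can be propagated by matroid intersection. An algorithm takes the definition of a constraint and returns either the disjunction or a reduction from 3-SAT.

Thus, if P ≠ NP, one generalization of Régin's propagator accounts for all tractability in this class. The result also bears on Maher's question whether any useful constraints, other than order-free ones, are closed under subsequences. Within our class, and under the same assumption, a tractable constraint can use the order of its variables only to place boundedly many cuts.

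Section 2 fixes terminology, and Section 3 introduces zoned constraints. Section 4 defines an obstruction, called a fork, and shows that it causes NP-hardness. Section 5 derives the structure of constraints without a fork, and Section 6 assembles the dichotomy. Section 7 applies it to open and soft constraints. Section 8 shows that the restriction to finitely many patterns is needed. Related work is discussed in Section 9.

## 2 Background

Fix a finite non-empty set $\Gamma$ of *tags* and a countably infinite set of *names*. A *value* is a pair $(\gamma,a)$ of a tag and a name. When there is one tag we identify values with names. Tags let us model several classes of interchangeable values. They also model special values, such as $0$, by a tag whose name the constraint ignores.

A *word* is a finite sequence of values. Following Maher (2017), we identify a constraint with the language $L$ of its solutions, which we assume is non-empty. It is *symmetric* if it is invariant under all permutations of the names, and *order-free* if it is invariant under reordering of words. Subsequences need not be contiguous.

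**Definition 1.** A constraint $L$ is *$k$-local* if a word belongs to $L$ exactly when all its subsequences of length at most $k$ do. It is *local* if it is $k$-local for some $k$. We always take $k\ge3$.

For a relation $C$ of arity $j$, $\mathrm{Splash}(C,\vec X)$ requires $C$ to hold on every subsequence of $\vec X$ of length $j$. The symmetric local constraints are therefore exactly the finite conjunctions of Splash constraints whose relations are Boolean combinations of tag tests and equalities between names. Each can be presented by a finite list of forbidden *patterns*, that is, words up to renaming. Different letters in a pattern stand for different names. Local constraints are closed under subsequences, and hence contractible.

For fixed $L$, the problem $\mathrm{Sat}(L)$ has as input explicitly listed finite domains $D_1,\dots,D_n$. It asks whether $L$ meets $D_1\times\dots\times D_n$. Enforcing *domain consistency* means deleting every value that takes part in no solution. This is polynomially equivalent to $\mathrm{Sat}(L)$, since a value can be tested by making its domain a singleton.

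We write $A+x$ and $A-x$ for adding and removing an element. A *matroid*, on a possibly infinite set, is a non-empty collection of finite *independent* sets that is closed under subsets and has the augmentation property: if $I,J$ are independent and $|I|<|J|$, then $I+x$ is independent for some $x\in J\setminus I$. We use rank and span in the usual sense, together with two standard facts (Schrijver 2003, Chapters 39 and 41).

* It suffices to verify augmentation when $|I\setminus J|=1$ and $|J\setminus I|=2$.
* Given independence tests for two matroids on a finite weighted set, one can find in polynomial time a minimum-weight common independent set of a given size, or show that there is none. This is *matroid intersection* (Edmonds 1970).

For a finite set $S$ and $u\in\mathbb N^S$, let $|u|$ be the sum of the coordinates, and let $\mathbf 1_s$ be a unit vector. A *polymatroid* on $S$ is a non-empty, downward closed, possibly infinite set $P\subseteq\mathbb N^S$ with the following property: if $u,v\in P$ and $|u|<|v|$, then $u+\mathbf 1_s\in P$ for some $s$ with $u_s<v_s$. Products of polymatroids are polymatroids. The next lemma is also standard.

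**Lemma 1.** Let $f:U\to S$. For finite $B\subseteq U$, let $f[B]\in\mathbb N^S$ count the elements of $B$ with each image.

1. If $P$ is a polymatroid, the sets $B$ with $f[B]\in P$ form a matroid.
2. If $M$ is a matroid on $U$, then $\{f[B]\mid B\in M\}$ is a polymatroid.

*Proof.* For the first part, note that $f[I]_s<f[J]_s$ implies that some element of $J\setminus I$ has image $s$.

For the second, represent vectors $u,v$ with $|u|<|v|$ by independent sets $I,J$ with the largest possible intersection. Take $x\in J\setminus I$ with $I+x$ independent. If $u_{f(x)}\ge v_{f(x)}$, some $y\in I\setminus J$ has $f(y)=f(x)$. Then $I-y+x$ represents $u$ and has a larger intersection with $J$. So $u_{f(x)}<v_{f(x)}$, as required. ∎

## 3 Zoned Constraints

Suppose a word is cut into $q$ consecutive, possibly empty, *zones*. The *profile* of a name is the vector, indexed by $\{1,\dots,q\}\times\Gamma$, that counts its occurrences in each zone with each tag.

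**Definition 2.** A *zoned constraint* is given by $q\ge1$ and polymatroids $P_0,P_1,\dots,P_e$ on $\{1,\dots,q\}\times\Gamma$, where $e\ge0$. A word satisfies it if it can be cut into $q$ zones, and distinct *exceptional* names $a_1,\dots,a_e$ can be chosen, so that each $a_i$ has its profile in $P_i$ and every other name has its profile in $P_0$.

Zoned constraints are symmetric and closed under subsequences.

**Example 1.** With one tag, AllDifferent has $q=1$, $e=0$ and $P_0=\{0,1\}$. The constraint that at most $e$ names occur has $q=1$, $P_0=\{0\}$ and $P_1=\dots=P_e=\mathbb N$. With several tags, we may require the tags used with each name to be distinct and independent in a given matroid on $\Gamma$. This constraint is local and zoned, so every finite matroid arises.

**Example 2.** With one tag, forbid $aabb$ and $aaaa$. By considering the first letter that repeats an earlier one, we see that the solutions are the words $w_1dw_2$ where $|d|\le1$ and $w_1,w_2$ each satisfy AllDifferent. This is the zoned constraint with $P_0=\{0,1\}\times\{0\}\times\{0,1\}$ and $P_1=\{0,1\}^3$.

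**Proposition 2.** If $L$ is a finite union of zoned constraints, then $\mathrm{Sat}(L)$ is in P. Given rational costs on variable-value pairs, a cheapest solution can also be found in polynomial time.

*Proof.* Treat each zoned constraint separately. Try every placement of the cuts, and every choice of exceptional names from the names in the domains and $e$ further names. There are polynomially many choices.

For each choice, define two matroids on $\{(i,d)\mid d\in D_i\}$. The first allows at most one pair for each $i$. The second allows a set when every name has its profile in the appropriate polymatroid. It is a direct sum, over names, of matroids given by Lemma 1. Independence is easy to test, because each fixed $P_j$ has finitely many minimal non-members by Dickson's lemma. The solutions for this choice are the common independent sets of size $n$, so matroid intersection applies. ∎

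## 4 Forks

Throughout Sections 4 and 5, $L$ is a symmetric $k$-local constraint. A single failure of the augmentation property need not make $L$ hard, since it may concern only an exceptional name. We need failures that can be repeated arbitrarily often within one word. Frames describe such repetition.

### 4.1 Frames

**Definition 3.** A *frame* consists of a finite set $K$ of *anchors*, a finite set $R$ of *roles*, and a linear order $\prec$ on $K\cup(\mathbb Q\times R)$. A pair $(t,r)$ is a *place*, with *time* $t$ and role $r$. The order must be preserved by every increasing bijection of $\mathbb Q$, acting on times and fixing anchors. Each anchor is labelled with a value. Each role is labelled with either a value or a tag. Names that occur in no label are *fresh*.

Thus the order of two places depends only on their roles and on how their times compare. Words will be read in the order $\prec$, and "last" refers to this order.

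To *fill* a place with a name $a$ is to write $(\gamma,a)$ there if its role is labelled with the tag $\gamma$. If its role is labelled with a value, we write that value, whatever $a$ is.

A *block* is a finite set of places. Two blocks are *similar* if an increasing bijection of $\mathbb Q$ carries one to the other. A block is *loose* if its places have distinct times. Several blocks are *separated* if no two of them have a time in common. We write $\#B\in\mathbb N^R$ for the vector counting the places of $B$ with each role.

Given pairwise disjoint blocks $B_1,\dots,B_s$, fill each with its own fresh name, and read these places and all the anchors in the order $\prec$. The resulting word, defined up to renaming, is denoted $[B_1,\dots,B_s]$.

**Lemma 3.** Let $S$ be a block and let $(t,r)$ be the last of its places with time $t$. There is $t'\ne t$ such that $t$ is the only time of $S$ in the closed interval between $t$ and $t'$, and moving $(t,r)$ to $(t',r)$ preserves its order relative to the anchors and the rest of $S$.

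*Proof.* By invariance, $(t,r)\prec(t',r)$ holds either for all $t'>t$ or for all $t'<t$. Choose $t'$ on that side and close enough to $t$. Comparisons with anchors and with places at other times are unchanged by invariance. Comparisons with places at time $t$ are unchanged by transitivity. ∎

We call this operation *detaching* a place. By repeating it, we can make pairwise disjoint blocks loose and separated without changing their word or their vectors $\#B_i$.

**Definition 4.** A *family* is a non-empty set of blocks closed under subsets and similarity. A family $\mathcal F$ is *safe* if $[B_1,\dots,B_s]\in L$ for all $s\ge0$ and all separated $B_1,\dots,B_s\in\mathcal F$. Relative to a safe family $\mathcal F$:

* a block $B$ is *excluded* if the family generated by $\mathcal F$ and $B$ is not safe;
* a role $r$ is *bounded* if, for some $m\ge1$, the loose blocks of $m$ places with role $r$ belong to $\mathcal F$, while those of $m+1$ places are excluded.

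An excluded block $B$ has a *certificate*. This is a list of separated non-empty blocks, each in $\mathcal F$ or similar to a subset of $B$, whose word is not in $L$. Supersets of excluded blocks are excluded.

**Definition 5.** A *fork* for $L$ consists of a frame, a safe family $\mathcal F$, a block $A$, and distinct places $x,y,z\notin A$, such that

$$A+x+y\ \text{ and }\ A+z\ \text{ belong to }\mathcal F,\qquad A+x+z\ \text{ and }\ A+y+z\ \text{ are excluded},$$

and one of the following holds.

(a) The block $A+x+y+z$ is loose.

(b) The places $x,y$ have the same time and are the last two places of $A+x+y$ with that time. Their roles are bounded, and no place of $A+x+y$ has the time of $z$.

**Example 3.** With one tag, let $L$ forbid only $aabb$. Take roles $r_1,r_2,r_3$ labelled with the tag, and four anchors labelled $0$. Put first the places with role $r_1$, then two anchors, the places with role $r_2$, two more anchors, and the places with role $r_3$. Order the places of each role by time.

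Let $A=\emptyset$, $x=(1,r_1)$, $z=(2,r_2)$ and $y=(3,r_3)$. The family generated by $\{x,y\}$ and $\{z\}$ is safe, since the two occurrences of any repeated fresh name enclose all the anchors. The blocks $\{x,z\}$ and $\{y,z\}$ give the words $a00a00$ and $00a00a$, and both contain the forbidden pattern. So $L$ has a fork.

### 4.2 Hardness

**Proposition 4.** If $L$ has a fork, then $\mathrm{Sat}(L)$ is NP-hard, even when every domain has at most three values.

*Proof.* We first encode a 3-CNF formula $\varphi$ as an auxiliary selection problem. We then lay out a constant number of copies of that problem so that, if $\varphi$ is unsatisfiable, a whole certificate must appear.

*The selection problem.* There are *items*, each with a list of at most three names and a *slot*. Slots are places from a finite set $G$ that depends only on the fork. A *selection* picks one name from each list. The *trace* of a name is the set of slots of the items that pick it.

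For each Boolean variable, number its occurrences cyclically and introduce names $b_i,\bar b_i$ for occurrence $i$. Create

* an item $X_i$ with list $\{\bar b_i,b_{i+1}\}$ and slot $x$;
* an item $Z_i$ with list $\{b_i,\bar b_i\}$ and slot $z$.

For each clause create an item with slot $y$. For each literal of the clause, its list contains the name $b_i$ of that occurrence if the literal is positive, and $\bar b_i$ if it is negative. A *conflict* is a name picked both by some $Z_i$ and by another of these items.

There is a conflict-free selection exactly when $\varphi$ is satisfiable. Indeed, in such a selection, if $Z_i$ picks $\bar b_i$ then $X_i$ picks $b_{i+1}$, and so $Z_{i+1}$ picks $\bar b_{i+1}$. Hence either every $Z_i$ of a variable picks $\bar b_i$, which we read as true, or every $Z_i$ picks $b_i$, which we read as false. Each possibility extends to the $X_i$. A clause item then avoids conflict exactly by picking a true literal.

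For each name $a$ introduced so far and each place of $A$, add an item with list $\{a\}$ and that slot. For a fork of type (a), this completes the problem.

For type (b), do the following for each $u\in\{x,y\}$. Let $m$ witness that the role of $u$ is bounded, and fix places $u_1,\dots,u_m$ with that role and with distinct new times. Give the existing items with slot $u$ the slot $u_1$ instead. Then, for each original name $a$:

* introduce a name $a^u$, and replace $a$ by $a^u$ in the lists of those items;
* add an item $U_{a,u}$ with list $\{a,a^u\}$ and slot $u$;
* add items with list $\{a^u\}$ and slots $u_2,\dots,u_m$.

We partition the items into *bundles*. Items whose lists contain the same original name, and whose slots have the same time, are bundled together. Any other item is a bundle on its own. In type (a), all bundles are single items. The construction has the following properties.

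1. Items whose lists share a name have distinct slots. They are in the same bundle exactly when their slots have the same time.
2. If $\varphi$ is unsatisfiable, every selection has an excluded trace.
3. If $\varphi$ is satisfiable, some selection has all its traces in $\mathcal F$. In this selection all items of a bundle pick the same name, except that $U_{a,x}$ and $U_{a,y}$ may both pick their names $a^x$ and $a^y$.

The first follows by inspection, and in type (a) the others follow from the analysis of conflicts.

For the second in type (b), suppose no trace is excluded. If an item with slot $u_1$ picks $a^u$, then $U_{a,u}$ picks $a$, because $\{u,u_1,\dots,u_m\}$ is excluded. The trace of $a$ then contains $A+u$, so no $Z_i$ picks $a$. Reading $a$ for $a^u$ gives a conflict-free selection of the original items, so $\varphi$ is satisfiable.

For the third in type (b), start from a conflict-free selection, with $a^u$ in place of $a$ in the items with slot $u_1$. If some $Z_i$ picks $a$, let each $U_{a,u}$ pick $a^u$. Otherwise let both pick $a$. The trace of $a$ is $A+z$ or $A+x+y$. The trace of $a^u$ is a proper subset of $\{u,u_1,\dots,u_m\}$. All of these are in $\mathcal F$.

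*The layout.* By similarity, assume the times of $G$ are $1,\dots,d$. Fix a certificate $B_1,\dots,B_s$ for every excluded $B\subseteq G$. Each $B_i$ is of one of two kinds.

* If $B_i\in\mathcal F$, let $T_i$ be its set of times.
* Otherwise $B_i$ is the image of some $B_i'\subseteq B$ under an increasing map $\{1,\dots,d\}\to\mathbb Q$. Let $T_i$ be the whole image of this map.

By perturbing these maps at times not used by $B_i'$, we make the sets $T_i$ of each certificate pairwise disjoint. Let $N\ge d$ bound $|\bigcup_iT_i|$ over all the certificates. By Ramsey's theorem, choose $H$ so that every colouring of the $d$-subsets of $\{1,\dots,H\}$ by subsets of $G$ has a monochromatic set of size $N$. None of these choices depends on $\varphi$.

The instance of $\mathrm{Sat}(L)$ has three sorts of variables.

* There is one for each anchor, whose only value is its label.
* For each $d$-subset $\{h_1<\dots<h_d\}$ there is a copy of the selection problem, with its own fresh names. Each bundle whose slots have time $j$ receives a time in the interval $(h_j,h_j+1)$. An item becomes a variable at the place with that time and the role of its slot. Its domain is obtained by filling this place with the names in its list.
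* For each certificate block of the first kind, with $c$ times, and each subset $\{h_1<\dots<h_c\}$ of $\{1,\dots,H\}$, there is a similar *padding* block whose $j$th time lies in $(h_j,h_j+1)$. It is filled with its own fresh name, giving variables with singleton domains.

All the times chosen are distinct, and the variables are listed in the order $\prec$. The construction takes polynomial time.

*If $\varphi$ is satisfiable,* use the selection of property 3 in every copy. By property 1, the places where a name is picked form a block similar to its trace, and hence a member of $\mathcal F$. These blocks and the padding blocks fail to be separated only where $U_{a,x}$ and $U_{a,y}$ pick $a^x$ and $a^y$. These are the last two places at their time, so we may detach them in turn. Each is the only place of its own block at that time, so this does not alter the similarity class of any block. The blocks are now separated and the word is unchanged. By safety it belongs to $L$.

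*If $\varphi$ is unsatisfiable,* consider any word $w$ allowed by the domains. It arises from a selection in each copy. Colour each $d$-subset by an excluded trace in its copy. There is a monochromatic set of size $N$, with some colour $B$. Take the certificate $B_1,\dots,B_s$ of $B$, and let $\psi$ map $\bigcup_iT_i$ increasingly into this set.

For $B_i$ of the first kind, take its padding block indexed by $\psi(T_i)$. For $B_i$ of the second kind, take a name with trace $B$ in the copy indexed by $\psi(T_i)$, and take the items with slots in $B_i'$ that pick it. The sets $\psi(T_i)$ are disjoint, so different blocks use different names.

Every place $(t,r)$ of the certificate now corresponds to a place with role $r$ and time in $(\psi(t),\psi(t)+1)$. By property 1 and separation, this time depends only on $t$. These places and the anchors therefore spell $[B_1,\dots,B_s]$. So $w$ has a subsequence outside $L$, and $w\notin L$. ∎

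## 5 Constraints without Forks

In this section we assume that $L$ has no fork. We first extend each safe family to a polymatroid. We apply this twice: once to bound the number of exceptional names, and once to bound the number of zones.

### 5.1 From Safe Families to Polymatroids

**Proposition 5.** For every safe family $\mathcal F_0$ in a frame, there is a polymatroid $P$ on its roles such that

1. $\#B\in P$ for every $B\in\mathcal F_0$;
2. $[B_1,\dots,B_s]\in L$ whenever the $B_i$ are pairwise disjoint and every $\#B_i$ is in $P$.

*Proof.* A union of a chain of safe families is safe. So $\mathcal F_0$ is contained in a maximal safe family $\mathcal F$, and every block outside $\mathcal F$ is excluded. Put

$$P=\{\#B\mid B\in\mathcal F,\ B\text{ loose}\}.$$

*Step 1: the members of $\mathcal F$ inside any loose block form a matroid.* A failure of augmentation with $I\setminus J=\{z\}$ and $J\setminus I=\{x,y\}$ would be a fork of type (a), with $A=I\cap J$.

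*Step 2: a loose block $B$ belongs to $\mathcal F$ exactly when $\#B\in P$.* Let $B\in\mathcal F$ be loose, let $x=(t,r)\in B$, and let $t'$ be a time not used by $B$. We show that $B-x+(t',r)\in\mathcal F$.

Choose an open interval around $t'$ containing no time of $B$. Let $N$ consist of $|B|$ places with role $r$ and times in that interval. For $x'\in N$, the block $B-x+x'$ is similar to $B-x+(t',r)$. Suppose these blocks are not in $\mathcal F$. Then, in the matroid on $B\cup N$, the set $B-x$ spans $N$. So the rank of $N$ is less than $|N|$. Subsets of $N+x$ of equal size are similar, and hence $N+x$ has the same rank as $N$. Thus $N$ spans $x$, and so does $B-x$. This contradicts the independence of $B$.

Any two loose blocks with the same vector are connected by such moves, passing through a block whose times are disjoint from both. This proves Step 2. It also follows that $P$ is a polymatroid: given $u,v\in P$, apply Lemma 1 to the matroid on a loose block with vector $u+v$.

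*Step 3: every block with its vector in $P$ belongs to $\mathcal F$.* Add all such blocks to $\mathcal F$. In a separated list from the enlarged family, the added blocks can be made loose by detaching. This changes neither the other blocks nor the word, and keeps the list separated. By Step 2 all its blocks are then in $\mathcal F$. So the enlarged family is safe, and equals $\mathcal F$ by maximality.

*Step 4: every block of $\mathcal F$ has its vector in $P$.* Define the *excess* of a block as its number of places minus its number of times. Suppose there is a counterexample $B$. Choose one of least excess and, subject to that, of least size. Write $v=\#B$. The block $B$ is not loose. Taking a subset cannot increase excess, so every proper subset of $B$ has its vector in $P$.

Let $x,y$ be the last two places of $B$ at some repeated time, with roles $r,r'$. Put $A=B-x-y$, and let $z$ have role $r$ and a new time. Since $v-\mathbf 1_r\in P$ and $v\notin P$, augmentation gives

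$$\text{no }u\in P\text{ with }|u|=|v|\text{ exceeds }v-\mathbf 1_r\text{ only in coordinate }r.\tag{$*$}$$

We have $\#(A+z)=v-\mathbf 1_{r'}\in P$, so $A+z\in\mathcal F$ by Step 3. By $(*)$, neither $\#(A+y+z)=v$ nor $\#(A+x+z)=v-\mathbf 1_{r'}+\mathbf 1_r$ is in $P$. Both blocks have smaller excess than $B$. Hence they are not in $\mathcal F$, and so they are excluded.

Also $\mathbf 1_r\in P$, while $|v|\,\mathbf 1_r\notin P$ by $(*)$. So $r$ is bounded, and the same argument applies to $r'$. We have a fork of type (b), a contradiction.

Step 4 gives the first assertion. For the second, detach until the blocks are loose and separated, and use Step 2 and safety. ∎

### 5.2 Bounding the Exceptional Names

Let $w$ be a word and $E$ a set of names. For each name $a\notin E$ in $w$, take $k$ new names $a^1,\dots,a^k$. Let $w^E$ be obtained by replacing every letter $(\gamma,a)$ with $a\notin E$ by

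$$(\gamma,a^1)\cdots(\gamma,a^k).$$

If $E'\subseteq E$, then $w^E$ is a subsequence of $w^{E'}$, up to renaming.

**Lemma 6.** There is a number $e$, computable from $k$ and $|\Gamma|$, such that every $w\in L$ has a set $E$ of at most $e$ names with $w^E\in L$.

*Proof.* Start with $E_1=\emptyset$. If $w^{E_i}\notin L$, locality gives a subsequence $u_i$ of $w$, on at most $k$ positions, with $u_i^{E_i}\notin L$. Add its names to $E_i$ to obtain $E_{i+1}$. It suffices to bound the number of rounds.

Colour each pair $i<j$ by the lengths and tags of $u_i,u_j$, the order and equality relations among all their positions in $w$, and the equalities among all their names. The number of colours is bounded in terms of $k$ and $|\Gamma|$. If the number of rounds reaches the corresponding Ramsey number, we obtain $k$ of these subsequences, $v_1,\dots,v_k$ in order of discovery, whose pairs all have one colour. We derive a contradiction.

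As $k\ge3$, the $v_i$ have the same length, tags and internal equalities. Write $\nu_i(r)$ for the name of the $r$th letter of $v_i$. If $\nu_i(r)=\nu_j(r')$ for one pair $i<j$, this holds for all such pairs. In particular

$$\nu_2(r')=\nu_1(r)=\nu_3(r')=\nu_2(r).$$

By homogeneity, both $\nu_i(r)$ and $\nu_i(r')$ are then independent of $i$. So a name that occurs in two of the $v_i$ occurs in all, at the same indices. Call it *shared*. The same argument and terminology apply to positions.

Define a frame whose anchors are the shared positions, labelled with their values. Its roles are the indices of the remaining letters. A role is labelled with its value if its name is shared, and with its tag otherwise. Compare $(t,r)$ with $(t',r')$ as the $r$th position of $v_i$ compares with the $r'$th position of $v_j$, where $i,j$ are ordered like $t,t'$. Compare places with anchors in the same way. This is a linear order, since any three of its elements are represented by positions of $w$.

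Group together the roles that have the same name in $v_1$. The blocks $\{t\}\times Q$, where $Q$ is a group, generate a safe family. To see this, take any subsequence of length at most $k$ of a word formed from separated blocks of the family. It uses at most $k$ times. Mapping them increasingly into $1,\dots,k$ exhibits it, up to renaming, as a subsequence of $w$. Let $P$ be the polymatroid given by Proposition 5.

By detaching, there are places $(t_r,r)$, one for each role and with distinct times, which together with the anchors are ordered like the letters of $v_k$. For sufficiently small $\varepsilon>0$, replace each by the run of $k$ places $(t_r+j\varepsilon,r)$, $1\le j\le k$. The runs are ordered like the places they replace.

For each group $Q$ and each $j\le k$, form a block from the $j$th place, in the order $\prec$, of the run of every $r\in Q$. These blocks are disjoint and their vectors are in $P$, so their word is in $L$. It contains $v_k^{E'}$ as a subsequence, up to renaming, where $E'$ is the set of shared names.

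Let $v_k=u_i$. Every shared name occurs in $v_1$, so $E'\subseteq E_i$. Hence $u_i^{E_i}\in L$, contrary to the choice of $u_i$. ∎

### 5.3 Bounding the Zones

Call a polymatroid *$k$-simple* if, up to the order of coordinates, it is the product of a power of $\mathbb N$ and a polymatroid in which all coordinates are less than $k$. On a given finite set there are finitely many of these, and they can be listed.

**Proposition 7.** For every $w\in L$ there is a zoned constraint $Z$ with $w\in Z\subseteq L$ that has at most $e$ exceptional names, at most $k^{|\Gamma|(e+k)}$ zones, and only $k$-simple polymatroids.

*Proof.* The empty word is covered by one zone with $P_0=\{0\}$. Assume $w$ is non-empty, and take $E$ from Lemma 6.

*A matroid for $w$.* Form a frame whose anchors are the positions of $w$ with names in $E$, labelled with their values. The other positions are roles, labelled with their tags. Order by position first and time second.

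For $a\notin E$, let $R_a$ be the set of positions with name $a$. The blocks $\{t\}\times R_a$ generate a safe family, because every subsequence of length at most $k$ of a word formed from separated blocks of this family occurs in $w^E$, up to renaming. Proposition 5 and Lemma 1 give a matroid on the places with these properties:

* every $\{t\}\times R_a$ is independent;
* the independence of a block $B$ depends only on $\#B$;
* pairwise disjoint independent blocks always give a word of $L$.

*Choosing the zones.* For an interval $I$ of positions, let $\Omega(I,\gamma)$ be the set of places whose role lies in $I$ and has tag $\gamma$. Let $V(I)$ be the set of values on the anchors in $I$. Define the *weight*

$$\mu(I)=|V(I)|+\sum_{\gamma\in\Gamma}\min\{k,\operatorname{rank}\Omega(I,\gamma)\}.$$

Each term is monotone in $I$. A non-empty interval has weight between $1$ and $|\Gamma|(e+k)$. Call it *stable* if it contains $k$ disjoint subintervals of its own weight, which we call *windows*. Every term of the weight has the same value on a window as on the whole interval.

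We claim that an interval of weight at most $\mu$ splits into at most $k^\mu-1$ intervals, each stable or a single position. This is clear for empty intervals and for stable ones. For any other interval $I$, repeatedly remove a shortest prefix of weight $\mu(I)$, while one exists. This happens at most $k-1$ times. Each removed prefix is a lighter interval followed by one position, and the remainder is also lighter. By induction, the number of pieces needed is at most

$$k(k^{\mu-1}-1)+(k-1)=k^\mu-1.$$

Split the whole of $w$ in this way into $I_1,\dots,I_q$.

*The constraint $Z$.* Call a coordinate $(j,\gamma)$ *free* if $\Omega(I_j,\gamma)$ has rank at least $k$. Let $P_0$ contain a vector $u$ when some independent block has exactly $u_{j,\gamma}$ places in $\Omega(I_j,\gamma)$ for every coordinate that is not free. By Lemma 1, this is a $k$-simple polymatroid.

For each $a_i\in E$, define $P_i$ by separate upper bounds on the coordinates. The bound on $(j,\gamma)$ is $0$ if $(\gamma,a_i)\notin V(I_j)$. Otherwise it is $1$ if $I_j$ is a single position, and there is no bound if $I_j$ is stable. This defines $Z$. The given cuts and the names in $E$ show that $w\in Z$.

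*The inclusion $Z\subseteq L$.* Since $Z$ is closed under subsequences and $L$ is $k$-local, it suffices to consider $v\in Z$ with $|v|\le k$. Fix its zones, and rename so that its exceptional names are the corresponding members of $E$. Call its other names, and their letters, *ordinary*. We assign an anchor to each exceptional letter, and a set $W_\ell$ of places to each ordinary letter $\ell$. There are three cases for zone $j$.

* If $I_j$ is stable, give the letters of the zone distinct windows, in order. The window of an exceptional letter contains an anchor with its value, which we assign to it. An ordinary letter with tag $\gamma$ and window $J$ receives $\Omega(J,\gamma)$.
* If $I_j$ is a single anchor, the zone has at most one letter. That letter equals the label of the anchor, which we assign to it.
* If $I_j$ is a single role $r$, all letters of the zone are ordinary and have the tag of $r$. Give them disjoint open intervals of time, in order. A letter with interval $J$ receives $J\times\{r\}$.

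The assigned anchors and sets are disjoint and lie in the order of the letters of $v$. If $\ell$ has coordinate $(j,\gamma)$, then $W_\ell\subseteq\Omega(I_j,\gamma)$. If the coordinate is free, $W_\ell$ has rank at least $k$. Otherwise the two sets have the same finite rank, so $W_\ell$ spans $\Omega(I_j,\gamma)$.

Fix an ordinary name. By the definition of $P_0$, there is an independent block $B$ with one place, in the appropriate $\Omega(I_j,\gamma)$, for each letter of this name whose coordinate is not free. Consider these letters in turn. If $x$ is the place for $\ell$, then $B-x$ does not span $x$, so it does not span $W_\ell$. We can therefore replace $x$ by a place of $W_\ell$ and keep $B$ independent.

Next consider the letters of this name with free coordinates. When we reach such a letter $\ell$, the block has fewer than $k$ places. So augmentation adds a place from $W_\ell$.

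We obtain an independent block for each ordinary name, with one place in $W_\ell$ for each of its letters. These blocks are disjoint, so their word is in $L$. Up to renaming, $v$ is a subsequence of that word. Hence $v\in L$. ∎

## 6 The Dichotomy

It remains to make the two cases recognisable.

**Lemma 8.** Given the forbidden patterns of a symmetric $k$-local constraint $L$, one can decide whether $L$ has a fork, and find one if so.

*Proof.* We shrink an arbitrary fork. Its definition mentions at most four excluded blocks: $A+x+z$, $A+y+z$, and two that witness bounded roles. By locality, each has a certificate with at most $k$ places whose word remains outside $L$ when only some $k$ or fewer anchors are kept. A number $m$ witnessing a bounded role is less than $k$, since otherwise every block of the corresponding certificate would belong to $\mathcal F$.

Keep only the places of $A$ whose images are needed in the first two certificates. There are at most $2k$. Replace $\mathcal F$ by the family generated by $A+x+y$, $A+z$, the loose blocks of size $m$ for the two bounded roles (in type (b)), and the certificate blocks that belong to $\mathcal F$. Discard unused roles and anchors. Safety is preserved, and so are the certificates. We still have a fork, now with at most $4k$ anchors, at most $11k$ roles, and generators containing at most $11k$ places in total.

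Up to renaming and similarity there are finitely many such candidates, and they can be listed. In particular, the order of a frame is determined by a finite table, whose linearity can be checked on three times. Safety of a finitely generated family, and hence exclusion, can be checked on lists of blocks with at most $k$ places in total. ∎

**Theorem 9.** Let $L$ be a symmetric local constraint. Then at least one of the following holds, and exactly one if $\mathrm P\ne\mathrm{NP}$.

1. $L$ is a finite union of zoned constraints, and domain consistency for $L$ can be enforced in polynomial time by matroid intersection.
2. $\mathrm{Sat}(L)$ is NP-complete, even when every domain has at most three values.

There is an algorithm that, given the forbidden patterns of $L$, outputs either zoned constraints whose union is $L$ or a polynomial-time reduction from 3-SAT to $\mathrm{Sat}(L)$.

*Proof.* Locality puts $\mathrm{Sat}(L)$ in NP. Use Lemma 8 to look for a fork. If there is one, Proposition 4 gives the second case, and its construction is effective.

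Otherwise, list the finitely many zoned constraints that satisfy the bounds of Proposition 7. Retain those contained in $L$, which can be tested on words of length at most $k$, up to renaming. By Proposition 7 their union is $L$. Proposition 2 gives the propagator. ∎

Examples 2 and 3 now justify the contrast described in the introduction. The theorem also lets us prove hardness without designing a reduction.

**Corollary 10.** With one tag, let $L$ forbid a finite non-empty set of patterns, each of which contains the pattern $aba$. Then $\mathrm{Sat}(L)$ is NP-complete.

*Proof.* The words $1^n2^n\cdots n^n$ all belong to $L$. If $L$ were a finite union of zoned constraints, one of them would contain infinitely many of these words. For large $n$, some name is neither exceptional nor divided by a cut. Hence some zone has unbounded capacity in $P_0$. Every word can be placed in that zone, although some word is forbidden. ∎

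This covers the requirements that equal values be contiguous ($aba$), that pairs with different values never cross ($abab$), and that they never nest ($abba$).

## 7 Open and Soft Constraints

Let $\mathrm{Pre}(L)$ be the set of prefixes of words of $L$. While a constraint is open, *open D-consistency* requires each domain value to appear in an assignment from the current domains that extends to a word of $L$. As Maher (2017) shows, this is domain consistency for $\mathrm{Pre}(L)$, the tightest contractible approximation of $L$.

A local constraint equals its prefix closure, so Theorem 9 classifies its open form too. For order-free constraints we can drop locality, and we need not even assume that $L$ is decidable.

**Corollary 11.** Let $L$ be any symmetric order-free constraint. Enforcing open D-consistency while the constraint is open is either possible in polynomial time or NP-hard. With one tag it is always possible in polynomial time.

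*Proof.* The language $\mathrm{Pre}(L)$ is symmetric, order-free and closed under subsequences. Up to reordering and renaming, a word is a finite multiset of vectors in $\mathbb N^\Gamma$, one for each name. Compare two multisets by asking for an injection that sends each vector to one at least as large. This is a well-quasi-order, by Dickson's lemma and Higman's lemma (Higman 1952). So $\mathrm{Pre}(L)$ has finitely many minimal non-members, up to reordering and renaming. It is therefore $k$-local for some $k$, and Theorem 9 applies.

Suppose there is one tag. For $w\in\mathrm{Pre}(L)$, let $c_1\ge c_2\ge\cdots$ be the multiplicities of its names, padded with zeros. Use one zone, with $k-1$ exceptional names of capacities $c_1,\dots,c_{k-1}$, and capacity $c_k$ for the other names. Replace capacities of at least $k$ by infinity. This zoned constraint contains $w$. Each of its words of length at most $k$ is a subsequence of $w$, up to reordering and renaming. So it is contained in $\mathrm{Pre}(L)$. Only finitely many constraints arise in this way, and Proposition 2 applies. ∎

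Two tags suffice for hardness. If no name may occur with both tags $+$ and $-$, then a domain is a clause and $\mathrm{Sat}(L)$ is CNF satisfiability.

Tractability also survives edit-based softening without transpositions. Fix non-negative rational costs for substitution, insertion and deletion, and let $m(w)$ be the least cost of editing $w$ into $L$.

**Corollary 12.** If $L$ is a finite union of zoned constraints, then domain consistency for the soft constraint $m(\vec X)\le Z$ can be enforced in polynomial time.

*Proof.* It suffices to minimize $m$ over given domains. Since $L$ is closed under subsequences, insertions are never needed. So each letter is kept, substituted once, or deleted. By symmetry, substitutions need only the names in the domains and $n$ further names.

In Proposition 2, give existing domain values cost zero. Add the other values over these names at the substitution cost. For each variable, also add a deletion element at the deletion cost, unrestricted in the second matroid. Weighted matroid intersection finds the minimum. ∎

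## 8 Non-local Constraints

Closure under subsequences is the form of contractibility required when variables may be inserted anywhere (Maher 2017). It is natural to ask whether it can replace locality in Theorem 9.

**Proposition 13.** If $\mathrm P\ne\mathrm{NP}$, there is a symmetric constraint $L$, closed under subsequences and with membership decidable in polynomial time, such that $\mathrm{Sat}(L)$ is neither in P nor NP-hard.

*Proof.* Use tags $o,c,s,t,+,-$. Let $Z$ be the following zoned constraint with two zones. Tag $s$ may occur only in the first zone, and tag $t$ only in the second. Each name occurs at most once in total among the $o$-letters of the first zone and the $c$-letters of the second. Let $O_n$ consist of the words

$$o_1\ s\ \ o_2\,c_1\ \ o_3\,c_2\ \cdots\ o_n\,c_{n-1}\ \ t\ c_n,$$

where the subscripts stand for any $n$ distinct names, and $s,t$ carry arbitrary names.

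No such word is in $Z$, since every cut between $s$ and $t$ separates some $o_i$ from $c_i$. Deleting any letter gives a word of $Z$. If $s$ or $t$ is deleted, cut at the corresponding end. If $o_i$ or $c_i$ is deleted, cut after $c_{i-1}$, or after $s$ when $i=1$.

For a set $S$ of positive integers, let $L_S$ consist of $Z$ and all words $wu$ such that, for some $n\in S$, $w\in O_n$ and $u$ is a word of at most $n$ letters with tags $+,-$ in which no name has both tags. This constraint is symmetric and closed under subsequences. Suppose that $n\in S$ can be decided in time polynomial in $n$. Then membership in $L_S$ is polynomial.

Moreover, $\mathrm{Sat}(L_S)$ is polynomial-time Turing equivalent to

$$A_S=\{(\varphi,1^n)\mid n\in S,\ \varphi\text{ is a satisfiable CNF formula with at most }n\text{ clauses}\}.$$

In one direction, place a fixed word of $O_n$ before the clause domains. In the other, test for a solution in $Z$ and then try each $n$. Whether the first $2n+2$ domains admit a word of $O_n$ is a bipartite matching problem. The remaining domains, restricted to the tags $+,-$, are clauses.

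In a formula with at most $n$ clauses, a clause on $n$ or more distinct variables can be discarded without affecting satisfiability. After renaming and padding, $(\varphi,1^n)$ can therefore be encoded in exactly $\lambda(n)$ bits, for a fixed increasing polynomial $\lambda$. The set $A$ of codes of satisfiable formulas is NP-complete.

If $\mathrm P\ne\mathrm{NP}$, Ladner's (1975) construction gives, for any NP-complete $A$, a set $S'$ of lengths, decidable in time polynomial in the length, such that $\{x\in A\mid |x|\in S'\}$ is neither in P nor NP-hard under Turing reductions. Take $S=\{n\mid\lambda(n)\in S'\}$. ∎

## 9 Discussion

Bessiere et al. (2007) set out the complexity questions associated with global constraints and proved a range of individual constraints intractable. The closest earlier work on whole classes concerns overlapping counting constraints. Cooper and Živný (2012) show that convex cardinality functions on cross-free sets of assignments are tractable, and that dropping either hypothesis gives an NP-hard class. Dalmau (2017) gives a flow-based propagator for suitable conjunctions of Among constraints. These results, like those on the global cardinality constraint (Régin 1996) and on general factors (Cornuéjols 1988), start from constraints already expressed by counting. Theorem 9 starts from arbitrary finite sets of ordered patterns, and derives a counting description for every constraint that is not NP-hard.

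The dichotomies for equality constraint languages (Bodirsky and Kára 2008) and for constraint satisfaction with global cardinalities (Bulatov and Marx 2010) concern a different problem. There the input chooses where relations of bounded arity are applied. Here they are applied everywhere, and the input chooses the domains. In logical terms, our words are data words (Bojańczyk et al. 2011). The symmetric local constraints are those defined by universal first-order sentences over order, tags and equality of names.

Several ingredients of the proof have precedents. The conflict-free selection problem in Proposition 4 is an instance of two overlapping AllDifferent constraints, whose hardness is due to Kutz et al. (2008). Using Ramsey's theorem to prove hardness for arbitrary hereditary properties goes back to Lewis and Yannakakis (1980). Frames are indiscernible sequences in the sense of Ehrenfeucht and Mostowski (1956). The division into stable intervals is an elementary argument in the spirit of Simon's (1990) factorization forests.

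The scope of the classification has three limits. First, the constraint is fixed, and the degree of the polynomial depends on it. Our general bounds come from Ramsey numbers and are not practical. Second, numerical parameters are part of the constraint: the theorem covers "at most $N$ distinct values" for each fixed $N$, but not with $N$ in the input. Third, names can be compared only for equality, so arithmetic Splash constraints such as InterDistance are not covered. We leave open the cases of ordered names and of values that carry several names.

## 10 Conclusions

We have classified the complexity of domain consistency for all fixed finite conjunctions of Splash constraints over tagged interchangeable values. Each is NP-hard or is a finite disjunction of zoned constraints, and an algorithm supplies the reduction or the disjunction. In the latter case, matroid intersection propagates the closed form, the open form, and the edit-based soft form without transpositions. The dichotomy extends to the open forms of all symmetric order-free constraints. Unless P = NP, it does not extend to all symmetric constraints closed under subsequences.
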